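\documentclass[letterpaper,10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{\LARGE\bf Half a step per equality constraint: worst-case convergence of
Newton-type methods with accurate, positive definite Hessian approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential quadratic programming with $m$ regular equality constraints converges locally if the error $\gamma$ of the Hessian approximation, measured at the multipliers of the subproblems, is smaller than its convexity constant $\mu$. For positive definite approximations, we determine what the ratio $\theta=\gamma/\mu$ guarantees on an entire ball around the solution on which these assumptions hold. If $\theta\le 1/4$, the worst-case relative error after $N$ full steps is $\theta^{N-r/2}$, where $r=\min\{m,N\}$, up to the $r$-th power of an absolute constant. No deterministic algorithm with $N$ evaluations has a better exponent as $\theta\to0$, even if it uses derivatives of all orders. If the approximation is constant and the assumptions hold globally, a vector Lyapunov function yields the rate $\sqrt\theta$ for every $\theta<1$, uniformly in $m$. No uniform rate of this iteration lies below $\sqrt\theta/(1+2\sqrt\theta)$.
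\end{abstract}

\section{Introduction}
The local convergence of Newton-type methods for constrained optimization is governed by the quality of the Hessian approximation \cite{boggs}. Recently, Cunis and Kolmanovsky \cite{ck} constructed a Lyapunov function for the primal iterates from three conditions: the constraint Jacobian is surjective, the subproblems are strongly convex with constant $\mu$, and the error in the gradient of the Lagrangian is Lipschitz continuous with constant $\gamma<\mu$. They obtain
\begin{align}\label{eq:estimate}
 \|x_k-\bar x\|\le\Gamma p^k\|x_0-\bar x\|
\end{align}
for some $\Gamma>0$ and $p<1$, after shrinking the neighbourhood of the solution $\bar x$ several times.

The asymptotic rate is well understood. For smooth problems it is determined by the reduced Hessians \cite{messerer,frey,bai}, and it is at most $\theta=\gamma/\mu$, just as without constraints. However, such results take effect in a neighbourhood that depends on the curvature and conditioning of the constraints. They leave open what $\mu$ and $\gamma$ alone guarantee for a given number of steps.

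Bounds for a given number of steps are common in convex optimization. For unconstrained problems with curvature in $[\mu-\gamma,\mu+\gamma]$, the optimal rate of first-order methods is $\theta+O(\theta^2)$ \cite{drori}, and a convex constraint set with known projection costs nothing \cite{upadhyaya}. For convex inequality constraints given by an oracle, \cite{zhang} determines the number of evaluations up to a constant factor, and \cite{muehlebach} analyzes a related linearization scheme through the dual value of its subproblem. Closest to our upper bounds are results for convex minimax problems, where linearization yields an estimate for the {\em squared} distance. This occurs for Nesterov's gradient mapping \cite[Sec.~2.3]{nesterov} and underlies the order $3/2$ of the Newton method in \cite{polak}.

In this paper, we show that a square root is unavoidable for nonlinear equality constraints, and we count how often it occurs. We adopt the conditions of \cite{ck} on a ball around $\bar x$ and require, in addition, that the Hessian approximations are at least $\mu I$ on the whole space. (With convexity on the linearized feasible set alone, the iteration can diverge.) Let $r=\min\{m,N\}$ for $m$ constraints and $N$ steps. For $\theta\le1/4$ and an absolute constant $C$, Theorem~\ref{thm:upper} and Corollary~\ref{cor:newton} prove that
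\begin{align}\label{eq:main}
 \tfrac23\,4^{-r}\,\theta^{N-r/2}\;\le\;\sup\frac{\|x_N-\bar x\|}{\|x_0-\bar x\|}\;\le\;C^r\,\theta^{N-r/2},
\end{align}
where the supremum is over all such problems, approximations, and initial points in the ball. Hence, as $\theta\to0$, each constraint costs half a step in the worst case. Theorem~\ref{thm:lower} extends the lower bound, at the expense of a factor $(1+5\theta)^{r-N}$, to every deterministic algorithm that uses local information. In particular, quasi-Newton updates, line searches, and higher derivatives cannot improve the exponent. Finally, for a constant approximation and global assumptions, the best rate $p$ in \eqref{eq:estimate} with $\Gamma$ depending only on $\theta$ lies between $\sqrt\theta/(1+2\sqrt\theta)$ and $\sqrt\theta$ for every $\theta<1$ (Theorem~\ref{thm:global} and Proposition~\ref{prop:sharp}).

The upper bound in \eqref{eq:main} rests on the observation that slow steps produce linearly independent normal vectors at $\bar x$. The lower bound uses the resisting oracle of Nemirovsky and Yudin \cite{ny} on a chain in which each query uncovers one link, as in \cite{carmon}. Its unconstrained part resembles the lower bound for univariate contractions in \cite{sikorski}. The main task is to verify the Lipschitz condition for the multipliers of {\em all} subproblems.

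\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $A^*$ for the adjoint of $A$, $x^{(i)}$ for the components of a vector $x$, and $u_i$ for the coordinate vectors. Derivatives of the Lagrangian refer to its first argument. For a positive definite matrix $H_k$, let $\|x\|_k^2=\langle x,H_kx\rangle$.

\section{Problem Statement}
Let $\varphi:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^m$ be continuously differentiable. We study the problem
\begin{align}\label{eq:problem}
 \min_{x\in\mathbb R^n}\varphi(x)\quad\text{subject to $g(x)=0$}
\end{align}
with Lagrangian $L(x,y)=\varphi(x)+\langle y,g(x)\rangle$, and we fix a pair $(\bar x,\bar y)$ with $g(\bar x)=0$ and $\nabla L(\bar x,\bar y)=0$. Given symmetric matrices $H_k$, $k\ge0$, the $k$-th subproblem at a point $x$ reads\footnote{Our $H_k$ is twice the matrix of the same name in \cite{ck}. The constants $\mu$ and $\gamma$ are not affected.}
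\begin{align*}
 \min_{d\in\mathbb R^n}\ \langle\nabla\varphi(x),d\rangle+\tfrac12\langle d,H_kd\rangle
 \quad\text{subject to $g(x)+\nabla g(x)d=0$.}
\end{align*}
Under the assumptions below, it has a unique primal-dual solution $(d,y)$, characterized by
\begin{align}\label{eq:kkt}
 \nabla L(x,y)+H_kd=0,\qquad g(x)+\nabla g(x)d=0.
\end{align}
We set $\Phi_k(x)=x+d$ and $\Psi_k(x)=y$, dropping the index if $H_k$ is constant. The {\em Newton iteration} is
\begin{align}\label{eq:newton}
 x_{k+1}=\Phi_k(x_k),\qquad y_k=\Psi_k(x_k),
\end{align}
and we abbreviate $d_k=x_{k+1}-x_k$, $e_k=x_k-\bar x$, and $\epsilon_k=\|e_k\|$.

\begin{assumption}[Standing assumptions]\label{ass:standing}
The set $U$ is an open ball centred at $\bar x$, or all of $\mathbb R^n$. There are constants $\mu>\gamma>0$ such that, for all $k\ge0$:
\begin{enumerate}
 \item[(a)] {\em Regularity:} $\nabla g(x)$ is surjective for every $x\in U$;
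 \item[(b)] {\em Strong convexity:} $H_k\succeq\mu I$;
 \item[(c)] {\em Lipschitz continuity:} for every $y\in\Psi_k(U)$, the mapping $x\mapsto\nabla L(x,y)-H_kx$ is Lipschitz continuous on $U$ with constant $\gamma$.
\end{enumerate}
\end{assumption}

Conditions (a) and (c) are those of \cite{ck}. Dividing $\varphi$ and $H_k$ by $\mu$ does not change the primal iterates, so we assume from now on that
\[
 \mu=1,\qquad\gamma=\theta\in(0,1).
\]
Since $\Psi_k(\bar x)=\bar y$, condition (c) applies to $\bar y$. Thus $L(\cdot,\bar y)$ is strongly convex on $U$ with minimum $\varphi(\bar x)$, and $\bar x$ is the unique minimizer of $\varphi$ among the feasible points in $U$. The feasible set is in general nonconvex.

We denote by $\mathcal P(m,\theta)$ the class of problems with $m$ constraints that satisfy Assumption~\ref{ass:standing} with $U=\mathbb R^n$ and $H_k=I$. All our lower bounds are proved in this class, whose members also satisfy the assumptions of \cite{ck}.

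\begin{remark}
In \cite{ck}, strong convexity is required only on the linearized feasible set. This does not give convergence on all of $U$. Take $\varphi(x)=\frac12(x^{(1)})^2$, $g(x)=\arctan x^{(2)}$, and $H_k=\operatorname{diag}(1,0)$. All multipliers vanish, so the assumptions of \cite{ck} hold on $\mathbb R^2$ with $\mu=1$ and any $\gamma\in(0,1)$. Yet the second component follows Newton's method for $\arctan t=0$, which diverges from $|t|\ge2$.
\end{remark}

\section{Dissipation Inequalities}
We begin with the optimal value of the subproblem, shifted by $\varphi(x_k)-\varphi(\bar x)$:
\[
 V_k=\varphi(x_k)-\varphi(\bar x)+\langle\nabla\varphi(x_k),d_k\rangle+\tfrac12\|d_k\|_k^2.
\]
Because $d_k$ satisfies the linearized constraints, we have
\begin{align}\label{eq:value}
 V_k=L(x_k,y)-\varphi(\bar x)+\langle\nabla L(x_k,y),d_k\rangle+\tfrac12\|d_k\|_k^2
\end{align}
for {\em every} $y\in\mathbb R^m$. Moreover, integrating condition (c) along a segment gives
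\begin{align}\label{eq:taylor}
 \Big|L(x',y)-L(x,y)-\langle\nabla L(x,y),x'-x\rangle-\tfrac12\|x'-x\|_k^2\Big|\le\tfrac\theta2\|x'-x\|^2
\end{align}
for all $x,x'\in U$ and $y\in\Psi_k(U)$. Comparing the choices $y=y_k$ and $y=\bar y$ bounds a single step.

\begin{lemma}[Single step]\label{lem:step}
Let $\rho$ be the positive solution of $\rho^2=\theta(1+\rho)$. If $x_k\in U$, then
\[
 V_k\le\tfrac\theta2\epsilon_k^2-\tfrac12\epsilon_{k+1}^2
 \qquad\text{and}\qquad
 \epsilon_{k+1}\le\rho\,\epsilon_k.
\]
\end{lemma}
\begin{proof}
Take $y\in\Psi_k(U)$ and let $w=\nabla L(x_k,y)-H_ke_k$. Insert \eqref{eq:value} into \eqref{eq:taylor} with $x=x_k$ and $x'=\bar x$. Using $L(\bar x,y)=\varphi(\bar x)$ and $d_k=e_{k+1}-e_k$, we obtain
\[
 \Big|V_k-\tfrac12\|e_{k+1}\|_k^2-\langle w,e_{k+1}\rangle\Big|\le\tfrac\theta2\epsilon_k^2.
\]
For $y=y_k$ we have $w=-H_ke_{k+1}$ by \eqref{eq:kkt}. For $y=\bar y$ we have $\|w\|\le\theta\epsilon_k$ by (c). Together with (b), these two choices yield
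\[
 \tfrac12\epsilon_{k+1}^2-\theta\epsilon_k\epsilon_{k+1}-\tfrac\theta2\epsilon_k^2
 \le V_k\le\tfrac\theta2\epsilon_k^2-\tfrac12\epsilon_{k+1}^2.
\]
Hence $\epsilon_{k+1}^2\le\theta\epsilon_k^2+\theta\epsilon_k\epsilon_{k+1}$, which is the second claim.
\end{proof}

Since $\theta=\rho^2/(1+\rho)$ increases with $\rho$, we always have $\rho<2$, and therefore $\rho\le2\sqrt\theta$. Furthermore, $\rho<1$ if $\theta<1/2$, and $\rho\le2/3$ if $\theta\le1/4$.

For $\theta\ge1/2$, Lemma~\ref{lem:step} does not give a contraction. If $H_k$ is constant, we therefore pair the distance with a second value function:
\[
 v_1:x\mapsto L(x,\Psi(x))-\varphi(\bar x),\qquad v_2:x\mapsto\tfrac12\|x-\bar x\|^2.
\]
The idea of two coupled primal value functions is taken from \cite{ck}. Our pair is different, and it is coupled through the supply rate $V_k$, which enters with opposite signs.

\begin{proposition}[Dissipation inequalities]\label{prop:dissipation}
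Let $U=\mathbb R^n$ and let $H_k$ be constant. Then $v_1\ge0$ and
\begin{align*}
 v_1(x_{k+1})-\theta v_1(x_k)&\le(1-\theta)V_k,\\
 v_2(x_{k+1})-\theta v_2(x_k)&\le-V_k
\end{align*}
for all $x_k\in\mathbb R^n$.
\end{proposition}
\begin{proof}
The second inequality is contained in Lemma~\ref{lem:step}. From \eqref{eq:value} with $y=y_k$ and \eqref{eq:kkt}, we get
\[
 v_1(x_k)-V_k=\tfrac12\|d_k\|_k^2\ge\tfrac12\|d_k\|^2.
\]
By \eqref{eq:value} and \eqref{eq:taylor}, every $y\in\Psi(\mathbb R^n)$ thus satisfies
\begin{align}\label{eq:descent}
 L(x_{k+1},y)-\varphi(\bar x)\le V_k+\tfrac\theta2\|d_k\|^2\le\theta v_1(x_k)+(1-\theta)V_k\le v_1(x_k).
\end{align}
The choice $y=y_{k+1}$ proves the first inequality. For $y=\bar y$ the left-hand side is nonnegative, so $v_1(x_k)\ge0$.
\end{proof}

\section{Stability \& Convergence Analysis}
Eliminating the supply rate gives a global Lyapunov function whose decay depends on $\theta$ alone.

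\begin{theorem}[Global exponential stability]\label{thm:global}
Let $U=\mathbb R^n$ and let $H_k$ be constant. For every $\theta\in(0,1)$ and $x_0\in\mathbb R^n$, the function $S=v_1+(1-\theta)v_2$ satisfies $S(x_{k+1})\le\theta S(x_k)$, and
\[
 \|x_k-\bar x\|\le\sqrt{\frac6{1-\theta}}\;\theta^{k/2}\,\|x_0-\bar x\|
\]
for all $k\ge0$.
\end{theorem}
\begin{proof}
The decay of $S$ follows from Proposition~\ref{prop:dissipation}. By \eqref{eq:descent} and Lemma~\ref{lem:step},
\[
 S(x_1)\le V_0+\tfrac\theta2\|d_0\|^2+\tfrac{1-\theta}2\epsilon_1^2
 \le\tfrac\theta2\big(\epsilon_0^2+\|d_0\|^2-\epsilon_1^2\big)
 =\theta\langle e_0,e_0-e_1\rangle\le3\theta\epsilon_0^2.
\]
Since $v_1\ge0$, we conclude that $\frac{1-\theta}2\epsilon_k^2\le S(x_k)\le3\theta^k\epsilon_0^2$ for $k\ge1$.
\end{proof}

We show next that only few steps can be this slow. Define the {\em loss} of step $k$ as
\[
 \lambda_k=\frac{\epsilon_{k+1}}{\theta\epsilon_k},
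\]
with $\lambda_k=0$ if $\epsilon_k=0$. Let $\nu(T)$ be the number of indices $k\ge0$ with $\lambda_k\ge T$.

\begin{lemma}[Number of slow steps]\label{lem:count}
Let the iterates lie in $U$ and satisfy $\epsilon_k\le\Gamma p^{k-j}\epsilon_j$ for all $j\le k$, where $\Gamma\ge1$ and $p\in(0,1)$. Take $T>1$ and $\delta=1-1/T$. If an integer $K\ge1$ satisfies
\begin{align}\label{eq:gap}
 14\,p^K\le\delta,\qquad 140\,\Gamma p^{K-1}\le T\delta^2,
\end{align}
then $\nu(T)\le Km$.
\end{lemma}
\begin{proof}
The vectors
\[
 a_j=\nabla L(\bar x,y_j)=\nabla g(\bar x)^*(y_j-\bar y)
\]
lie in a subspace of dimension $m$. Condition (c) at the points $x_j$ and $\bar x$, together with \eqref{eq:kkt}, gives
\begin{align}\label{eq:parallel}
 \|a_j+H_je_{j+1}\|\le\theta\epsilon_j.
\end{align}
Next, consider $h_j=L(\cdot,y_j)-L(\cdot,\bar y)=\langle y_j-\bar y,g(\cdot)\rangle$. Its gradient is Lipschitz continuous on $U$ with constant $2\theta$, and $h_j(\bar x)=0$, $\nabla h_j(\bar x)=a_j$. The linearized constraints at any iterate $x_k$ imply
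\[
 0=\big[h_j(x_k)-\langle\nabla h_j(x_k),e_k\rangle\big]
 +\langle\nabla h_j(x_k)-a_j,e_{k+1}\rangle+\langle a_j,e_{k+1}\rangle.
\]
As $\epsilon_{k+1}\le2\epsilon_k$, it follows for all $j$ and $k$ that
\begin{align}\label{eq:orthogonal}
 |\langle a_j,e_{k+1}\rangle|\le\theta\epsilon_k^2+2\theta\epsilon_k\epsilon_{k+1}\le5\theta\epsilon_k^2.
\end{align}
Finally, condition (c) for $\bar y$ gives $\|H_j-H_k\|\le2\theta$, and hence $\|\cdot\|_j\le2\|\cdot\|_k$.

For indices $j,k$ with $\lambda_j,\lambda_k\ge T$, set
\[
 A_{jk}=-\frac{\langle a_j,e_{k+1}\rangle}{\|e_{j+1}\|_j\,\|e_{k+1}\|_k}.
\]
By \eqref{eq:parallel}, replacing $-a_j$ with $H_je_{j+1}$ changes this number by at most $1/\lambda_j\le1/T$. Therefore
\[
 A_{kk}\ge\delta,\qquad|A_{jk}|\le2+1/T\le3.
\]
If $j<k$, then \eqref{eq:orthogonal} also yields
\[
 |A_{jk}|\le\frac{5\theta\epsilon_k^2}{\epsilon_{j+1}\epsilon_{k+1}}
 =\frac{5\epsilon_k}{\lambda_k\epsilon_{j+1}}\le\frac{5\Gamma}T\,p^{k-j-1}.
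\]

Suppose now that $\nu(T)>Km$. Selecting every $K$-th index with loss at least $T$, we find $k_0<\dots<k_m$ with $k_l-k_i\ge K(l-i)$ for $i<l$. Let $\sigma=\delta/7$ and consider the matrix with entries $\sigma^{i-l}A_{k_ik_l}$, $0\le i,l\le m$. Its rank is at most $m$, because its $i$-th row is a multiple of a fixed linear image of $a_{k_i}$. Its diagonal entries are at least $\delta$. By \eqref{eq:gap}, we have $p^K/\sigma\le1/2$, and the absolute values of the other entries in any row sum to at most
\[
 \frac{3\sigma}{1-\sigma}+\frac{5\Gamma}{Tp}\sum_{l\ge1}\Big(\frac{p^K}\sigma\Big)^l
 <\frac\delta2+\frac{70\,\Gamma p^{K-1}}{T\delta}\le\delta.
\]
The matrix is thus strictly diagonally dominant and has rank $m+1$, a contradiction.
\end{proof}

Summing the losses recovers the rate $\theta$ of the unconstrained method, with a delay proportional to $m$.

\begin{theorem}[Upper bound]\label{thm:upper}
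Suppose that either (i) $\theta<1/2$, or (ii) $U=\mathbb R^n$ and $H_k$ is constant. For every $x_0\in U$, the iterates remain in $U$ and satisfy
\[
 \|x_N-\bar x\|\le C^r\,\theta^{N-r/2}\,\|x_0-\bar x\|,\qquad r=\min\{m,N\},
\]
for all $N\ge0$, where $C$ depends only on $\theta$. For $\theta\le1/4$, one can take an absolute constant $C$.
\end{theorem}
\begin{proof}
In case (i), Lemma~\ref{lem:step} shows that $U$ is invariant and that Lemma~\ref{lem:count} applies with $\Gamma=1$ and $p=\rho$. In case (ii), it applies with $\Gamma=\sqrt{6/(1-\theta)}$ and $p=\sqrt\theta$ by Theorem~\ref{thm:global}. In both cases $\lambda_k\le\rho/\theta\le2/\sqrt\theta$, which settles $N\le m$ with $C=2$.

Let $N>m$. We may assume that $\epsilon_N>0$, so that all earlier errors are positive too. Then
\begin{align}\label{eq:sum}
 \log\frac{\epsilon_N}{\theta^N\epsilon_0}=\sum_{k<N}\log\lambda_k\le\int_1^{2/\sqrt\theta}\nu(T)\,\frac{dT}T.
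\end{align}
Both conditions in \eqref{eq:gap} hold once $p^{K-1}\le\delta^2/(140\,\Gamma)$. Hence
\begin{align}\label{eq:count}
 \nu(T)\le m\bigg(2+\frac{\log(140\,\Gamma)-2\log(1-1/T)}{\log(1/p)}\bigg).
\end{align}
The singularity at $T=1$ is integrable. So the right-hand side of \eqref{eq:sum} is at most $m$ times a finite function of $\theta$, which proves the first claim.

Now let $\theta\le1/4$. Using \eqref{eq:count} with $\Gamma=1$ and $p=2/3$, the range $T\le150$ contributes at most $cm$ to \eqref{eq:sum}, with an absolute constant $c$. If some loss is at least $150$, then $1+1/\rho=\rho/\theta\ge150$. In that case \eqref{eq:gap} holds with $K=1$, $\Gamma=1$, $p=\rho\le1/149$, and $T=150$. Consequently, $\nu(T)\le m$ for all $T\ge150$. The right-hand side of \eqref{eq:sum} is therefore at most $cm+m\log(2/\sqrt\theta)$, and $C=2\exp(c)$ suffices.
\end{proof}

\begin{remark}
Surjectivity serves only to define the iteration; neither a regularity modulus of $g$ nor a Lipschitz constant of $\nabla g$ enters the bounds. Moreover, affine components of $g$ need not be counted in $m$. Indeed, the corresponding components of $\nabla g(\bar x)e_{k+1}$ vanish, so they do not contribute to the rank in Lemma~\ref{lem:count}.
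\end{remark}

\section{Lower Bounds}
We now prove that the exponent in Theorem~\ref{thm:upper} cannot be improved. A {\em query} at a point $\xi$ returns the germ of $(\varphi,g)$ at $\xi$, which includes the values and all derivatives. A {\em deterministic algorithm with $N$ queries} chooses query points $\xi_0,\dots,\xi_{N-1}$ and an output $\xi_N$, each as a function of the preceding answers. The Newton iteration with $H_k=I$ is such an algorithm.

\subsection{A family of problems}
Fix $\theta\le1/4$ and $1\le m\le N$. Let
\[
 M=N-m,\qquad\alpha=\frac\theta{1+5\theta}\le\frac19,\qquad\beta=\frac{\sqrt\theta}4\le\frac18.
\]
We hide the solution in $N+1$ nested cells. The first $M$ refinements are placed in the cost function and reduce the scale by $\alpha$. Each of the remaining $m$ refinements uses one constraint and reduces the scale only by $\beta$. This is possible because the multiplier of that constraint is as small as its displacement, so that the Lagrangian gains a curvature of order $\beta^2$.

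We need two $C^\infty$ profiles.\footnote{For $\psi$, take a smooth $\chi$ with compact support in $(-1,1)$, equal to $1$ on $[-4\alpha,4\alpha]$, and with $|\chi'|\le1/(1-5\alpha)$; then integrate $\psi'(t)=\chi(t)-\chi(t-2)$. For $f$, mollify the $C^1$ function that descends from $1$ to $0$ on $[\frac17,\frac{41}{42}]$ with second derivative $-\frac{144}{25}$ on the first half and $\frac{144}{25}$ on the second.}
The first, $\psi:\mathbb R\to\mathbb R$, has compact support in $(-1,3)$ and satisfies $\psi'=1$ on $[-4\alpha,4\alpha]$ and $|\psi''|\le1/(1-5\alpha)$. The second, $f:[0,\infty)\to[0,1]$, is nonincreasing, equals $1$ on $[0,\frac18]$, has compact support in $[0,1)$, and satisfies $|f''|\le6$. Then $|f'(t)|\le6\min\{t,1-t\}$ on $[0,1]$, so that for all $t\ge0$,
\begin{align}\label{eq:profile}
 |f'(t)|\le\min\{3,6t\},\qquad0\le f(t)-tf'(t)\le\tfrac52.
\end{align}

Write $x=(x^{(0)},\dots,x^{(m)})\in\mathbb R^{m+1}$, and let $P_i$ be the orthogonal projection onto the span of $u_0,\dots,u_i$. Given signs $s_0,\dots,s_N\in\{-1,1\}$, define scales and centres by $z_{-1}=0$ and
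\begin{align*}
 b_j&=\alpha^j,& z_j&=z_{j-1}+s_jb_ju_0 &&(0\le j\le M),\\
 b_j&=\alpha^M\beta^i,& z_j&=z_{j-1}+s_jb_ju_i &&(j=M+i,\ 1\le i\le m).
\end{align*}
The cells are the open sets
\begin{align*}
 W_j&=\{x\mid 0<s_j(x-z_{j-1})^{(0)}<4b_j\} &&(0\le j<M),\\
 W_j&=\{x\mid \|P_i(x-z_j)\|<b_j\} &&(j=M+i,\ 0\le i\le m).
\end{align*}
The cell $W_j$ depends only on $s_0,\dots,s_j$. The two choices of $s_j$ give disjoint cells, since these lie on opposite sides of a hyperplane through $z_{j-1}$. Next, let
\begin{align*}
 F_j(x)&=s_{j-1}b_{j-1}\,\psi\big(s_{j-1}(x-z_{j-1})^{(0)}/b_{j-1}\big) &&(1\le j\le M),\\
 F_j(x)&=f\big(\|P_{i-1}(x-z_{j-1})\|/b_{j-1}\big) &&(j=M+i,\ 1\le i\le m).
\end{align*}
Each $F_j$ is smooth, and its closed support is contained in $W_{j-1}$. On $W_j$, the argument of $\psi$ lies in $(-4\alpha,4\alpha)$, or that of $f$ lies in $[0,\beta)$, respectively. Hence $W_j\subset W_{j-1}$, and on $W_j$ we have
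\begin{align}\label{eq:plateau}
 \nabla F_j=u_0\quad\text{if $j\le M$},\qquad F_j=1\quad\text{if $j>M$}.
\end{align}
The problem associated with the signs is given by
\begin{align}\label{eq:family}
\begin{aligned}
 \varphi(x)&=\tfrac12\|x\|^2-s_0x^{(0)}-\sum_{j=1}^Ms_jb_jF_j(x),\\
 g^{(i)}(x)&=x^{(i)}-s_{M+i}b_{M+i}F_{M+i}(x),\qquad1\le i\le m.
\end{aligned}
\end{align}

\begin{proposition}[Admissibility]\label{prop:admissible}
For any choice of signs, problem \eqref{eq:family} belongs to $\mathcal P(m,\theta)$. Its solution is $\bar x=z_N$, and $\frac67\le\|\bar x\|\le\frac87$.
\end{proposition}
\begin{proof}
The function $F_{M+i}$ depends only on $x^{(0)},\dots,x^{(i-1)}$. The last $m$ columns of $\nabla g$ thus form a triangular matrix with unit diagonal, which proves (a). By \eqref{eq:plateau}, $\nabla\varphi(x)=x-z_M$ on $W_M$. At $z_N\in W_N$ we have $g=0$ and $\nabla g^{(i)}=u_i$, and $\nabla\varphi$ lies in the span of $u_1,\dots,u_m$. So $z_N$ is feasible and stationary. The bounds on its norm follow from $b_0=1$ and $b_j\le8^{-j}$.

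To verify (c), we first claim that $y=\Psi(x)$ satisfies
\begin{align}\label{eq:multipliers}
 |y^{(l)}|\le\tfrac52\,b_{M+l},\qquad1\le l\le m,
\end{align}
for every $x\in\mathbb R^{m+1}$. Let $x^+=\Phi(x)$. If $x\notin W_M$, then $F_{M+1},\dots,F_N$ vanish near $x$, and \eqref{eq:kkt} gives $y^{(l)}=-(x^+)^{(l)}=0$.

Otherwise, let $i\in\{1,\dots,m\}$ be the largest index with $x\in W_{M+i-1}$. Put $j=M+i$, $z=z_{j-1}$, and
\[
 w=\nabla g^{(i)}(x)=u_i-s_jb_j\nabla F_j(x).
\]
For $l\ne i$, we have $g^{(l)}(\xi)=(\xi-z)^{(l)}$ for all $\xi$ near $x$. With $t=\|P_{i-1}(x-z)\|/b_{j-1}$, the conditions \eqref{eq:kkt} therefore read
\begin{gather}
 (x^+-z)^{(l)}=0\quad(l\ne0,i),\qquad\langle w,x^+-z\rangle=s_jb_j\big(f(t)-tf'(t)\big),\label{eq:primal}\\
 x^+-z_M+y^{(i)}w+\sum_{l\ne0,i}y^{(l)}u_l=0.\label{eq:dual}
\end{gather}
Let $\Pi$ be the orthogonal projection onto the span of $u_0$ and $u_i$. As $\Pi z_M=\Pi z$, projecting \eqref{eq:dual} gives $x^+-z=-y^{(i)}\Pi w$. Since $\|\Pi w\|\ge w^{(i)}=1$, we obtain from \eqref{eq:primal} and \eqref{eq:profile} that
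\[
 |y^{(i)}|=\frac{b_j\big(f(t)-tf'(t)\big)}{\|\Pi w\|^2}\le\tfrac52\,b_j.
\]
The other components of \eqref{eq:dual} give $y^{(l)}=-z^{(l)}-y^{(i)}w^{(l)}$. This vanishes for $l>i$. For $1\le l<i$, we have $|w^{(l)}|\le3\beta$ and $b_j\le\beta b_{M+l}$, so that $|y^{(l)}|\le(1+\frac{15}2\beta^2)b_{M+l}$. This proves \eqref{eq:multipliers}.

By \eqref{eq:plateau}, the Hessian of $F_j$ vanishes outside $W_{j-1}\setminus W_j$, and these sets are pairwise disjoint. At any point, $\nabla^2L(\cdot,y)-I$ thus consists of at most one nonzero term. If its index is $j\le M$, then
\[
 b_j\|\nabla^2F_j\|\le\frac\alpha{1-5\alpha}=\theta.
\]
If $j=M+i$ with $i\ge1$, the nonzero eigenvalues of $b_{j-1}^2\nabla^2F_j$ are of the form $f''(t)$ or $f'(t)/t$, and hence
\[
 |y^{(i)}|\,b_j\|\nabla^2F_j\|\le\tfrac52\,b_j^2\cdot\frac6{b_{j-1}^2}=15\beta^2\le\theta.
\]
So (c) holds on $\mathbb R^{m+1}$, and the stationary point $z_N$ is the solution.
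\end{proof}

\subsection{Arbitrary algorithms}
An adversary can now ensure that each query reveals at most one sign.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\theta\le1/4$, $m,N\ge1$, and $r=\min\{m,N\}$. For every deterministic algorithm with $N$ queries on $\mathbb R^{m+1}$, there is a $C^\infty$ problem in $\mathcal P(m,\theta)$ whose solution satisfies $\frac67\le\|\bar x\|\le\frac87$ and, with the initial guess $x_0=0$,
\[
 \|\xi_N-\bar x\|\ge\tfrac78\,4^{-r}(1+5\theta)^{r-N}\,\theta^{N-r/2}\,\|x_0-\bar x\|.
\]
\end{theorem}
\begin{proof}
We may assume that $m=r\le N$. Otherwise, use the family with $N$ constraints and append $m-N$ variables $x^{(i)}$, each with cost $\frac12(x^{(i)})^2$ and constraint $x^{(i)}=0$. Their multipliers vanish, and they carry no information about the signs.

If $\xi\notin W_j$, then all $F_l$ with $l>j$ vanish near $\xi$. The germ of \eqref{eq:family} at $\xi$ then depends only on $s_0,\dots,s_j$. We choose the signs inductively. Suppose that $s_0,\dots,s_{j-1}$ are fixed and that $\xi_l\notin W_l$ for all $l<j$. Then the first $j$ answers, and with them $\xi_j$, do not depend on the remaining signs. Since the two candidates for $W_j$ are disjoint, we can pick $s_j$ such that $\xi_j\notin W_j$.

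In the end, the output lies outside $W_N$, the open ball of radius $b_N$ around $\bar x$. Hence
\[
 \|\xi_N-\bar x\|\ge\alpha^{N-m}\beta^m,
\]
and $\|\bar x\|\le8/7$ gives the claim.
\end{proof}

\begin{remark}
The family has $2^{N+1}$ members. Averaging over them shows that the expected error of a randomized algorithm obeys the same bound divided by $2^{N+1}$, so the exponent of $\theta$ is unchanged. The constraints are also well conditioned: at each point, $\nabla g$ differs from $[\,0\;\;I\,]$ in at most one row, and by at most $3\beta\le3/8$. On the other hand, the Lipschitz constant of $\nabla g$ grows with $N$, which Assumption~\ref{ass:standing} permits. The theorem does not exclude better bounds in terms of that additional constant.
\end{remark}

\subsection{The Newton iteration and its Lyapunov functions}
For the iteration \eqref{eq:newton}, the factor $(1+5\theta)^{r-N}$ can be removed. This completes the proof of \eqref{eq:main}.

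\begin{corollary}[Worst case of the Newton iteration]\label{cor:newton}
Let $\theta\le1/4$, $m,N\ge1$, and $r=\min\{m,N\}$. There are a problem in $\mathcal P(m,\theta)$ and a point $x_0\ne\bar x$ such that \eqref{eq:newton} with $H_k=I$ satisfies
\[
 \|x_N-\bar x\|\ge\tfrac23\,4^{-r}\,\theta^{N-r/2}\,\|x_0-\bar x\|.
\]
\end{corollary}
\begin{proof}
As before, let $m=r\le N$. Take the family \eqref{eq:family} built for $m$ queries, so that $M=0$, and fix $s_0=1$. Add the term $-\frac\theta2(\min\{x^{(0)},0\})^2$ to every cost function. This term vanishes on $W_0=\{x\mid0<x^{(0)}<2\}$ and involves only $x^{(0)}$, so the multipliers are unchanged. Condition (c) holds on each of the half-spaces $x^{(0)}\le0$ and $x^{(0)}\ge0$, and hence everywhere. The modified problems thus belong to $\mathcal P(m,\theta)$ and have the same solutions.

Since $0\notin W_0$, the proof of Theorem~\ref{thm:lower} provides signs $s_1,\dots,s_m$ for which $m$ Newton steps from the origin leave an error of at least $\beta^m$. Moreover, $\Phi(tu_0)=(1+\theta t)u_0$ for $t\le0$. Starting from
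\[
 x_0=-\sum_{j=1}^{N-m}\theta^{-j}u_0,
\]
we therefore reach $x_{N-m}=0$, and so $\epsilon_N\ge\beta^m$. Finally, $\epsilon_0\le\|x_0\|+\frac87\le(\frac43+\frac17)\theta^{m-N}\le\frac32\theta^{m-N}$.
\end{proof}

A second construction, given in the Appendix, shows that the rate $\sqrt\theta$ of Theorem~\ref{thm:global} is exact to leading order as $\theta\to0$, including its coefficient.

\begin{proposition}[Uniform rate]\label{prop:sharp}
Let $\theta\in(0,1)$, $m\ge1$, and $q=\sqrt\theta/(1+2\sqrt\theta)$. There are a problem in $\mathcal P(m,\theta)$ and an initial point such that \eqref{eq:newton} with $H_k=I$ satisfies $\|x_k-\bar x\|=q^{k+1}$ for $0\le k<m$.
\end{proposition}

This restricts every strict Lyapunov function with quadratic bounds, however it is constructed.

\begin{corollary}[Conditioning of Lyapunov functions]\label{cor:lyapunov}
For the problem of Proposition~\ref{prop:sharp}, let a function $S$ and constants $c_1,c_2,p>0$ satisfy
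\[
 c_1\|x-\bar x\|^2\le S(x)\le c_2\|x-\bar x\|^2,\qquad S(\Phi(x))\le p^2S(x)
\]
whenever $\|x-\bar x\|<1$. Then $c_2/c_1\ge(q/p)^{2(m-1)}$.
\end{corollary}
\begin{proof}
Along the iterates of Proposition~\ref{prop:sharp}, we have $c_1q^{2m}\le S(x_{m-1})\le p^{2(m-1)}S(x_0)\le p^{2(m-1)}c_2q^2$.
\end{proof}

For $\theta<1/4$ we have $q>\theta$. Certifying the rate $p=\theta$ on the unit ball then requires a ratio $c_2/c_1$ that grows exponentially with $m$.

\section{Conclusion}
With positive definite Hessian approximations and $\theta=\gamma/\mu\le1/4$, the assumptions of \cite{ck} on a ball around the solution imply convergence from every point of that ball. The worst-case exponent of $\theta$ after $N$ steps is $N-\min\{m,N\}/2$, and no algorithm based on local information improves it as $\theta\to0$. For a constant approximation and global assumptions, the full gain condition $\gamma<\mu$ gives global exponential stability. We have not determined the best constant $C$, whether varying approximations converge on all of $U$ for $1/2\le\theta<1$, or how many slow steps $m$ inequality constraints can cause.

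\appendix[Proof of Proposition~\ref{prop:sharp}]
Let $n=m$, with components indexed by $1,\dots,m$. Define $\omega(t)=t^2-t$ on $[0,1]$, continued by $-t$ for $t<0$ and by $t-1$ for $t>1$. Then $|\omega'|\le1$, the derivative $\omega'$ is Lipschitz continuous with constant $2$, and
\[
 \tau(t):=t\omega'(t)-\omega(t)\in[0,1],\qquad\tau(0)=0,\quad\tau(1)=1.
\]
Define $G:\mathbb R^m\to\mathbb R^m$ by
\[
 G^{(1)}(v)=v^{(1)},\qquad G^{(i+1)}(v)=v^{(i+1)}-q^{i+1}\omega(v^{(i)}/q^i)\quad(1\le i<m).
\]
Its Jacobian is $I-J(v)$, where $J(v)$ has the entries $q\,\omega'(v^{(i)}/q^i)$ on its subdiagonal and zeros elsewhere. In particular, $\|J(v)\|\le q<1/2$. Hence $G$ is a $C^1$ diffeomorphism whose inverse is Lipschitz continuous with constant $1/(1-q)$. We take
\[
 g=G^{-1},\qquad\varphi(x)=\tfrac12\|x-c\|^2,\qquad c^{(i)}=q^i/2.
\]
Condition (a) holds, and $\bar x=G(0)=0$ is feasible and stationary.

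With $v=g(x)$, the linearized constraints give $\Phi(x)=G(v)-\nabla G(v)v$, that is,
\begin{align}\label{eq:shift}
 \Phi^{(1)}(x)=0,\qquad\Phi^{(i+1)}(x)=q^{i+1}\tau(v^{(i)}/q^i).
\end{align}
Since $\omega(0)=\omega(1)=0$, the points $q^iu_i$ are fixed by $G$. Thus $\Phi(q^iu_i)=q^{i+1}u_{i+1}$ for $i<m$, and $x_0=qu_1$ generates the claimed errors.

It remains to verify (c). In the weighted norm $|w|_q=\max_iq^{-i}|w^{(i)}|$, we have $|J(v)^*w|_q\le q^2|w|_q$ for all $v$ and $w$. By \eqref{eq:shift}, also $|\Phi(x)-c|_q\le\frac12$. Every multiplier
\[
 y=\Psi(x)=-\big(I-J(g(x))^*\big)\big(\Phi(x)-c\big)
\]
therefore satisfies $|y|_q\le(1+q^2)/2$. Fix such a $y$. We must bound the Lipschitz constant of
\[
 w(\xi)=\nabla g(\xi)^*y=\big(I-J(g(\xi))^*\big)^{-1}y.
\]
A Neumann series gives $|w(\xi)|_q\le\varkappa/2$, where $\varkappa=(1+q^2)/(1-q^2)\le(1-q)^{-2}$. For two points $\xi,\hat\xi$ with $v=g(\xi)$ and $\hat v=g(\hat\xi)$,
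\[
 \big(I-J(v)^*\big)\big(w(\xi)-w(\hat\xi)\big)=\big(J(v)-J(\hat v)\big)^*w(\hat\xi).
\]
The $i$-th component on the right is at most
\[
 q\cdot2q^{-i}|v^{(i)}-\hat v^{(i)}|\cdot q^{i+1}\varkappa/2=q^2\varkappa\,|v^{(i)}-\hat v^{(i)}|
\]
in absolute value. Consequently,
\[
 \|w(\xi)-w(\hat\xi)\|\le\frac{q^2\varkappa}{1-q}\|v-\hat v\|
 \le\frac{q^2}{(1-q)^4}\|\xi-\hat\xi\|
 \le\frac{q^2}{(1-2q)^2}\|\xi-\hat\xi\|=\theta\|\xi-\hat\xi\|,
\]
and the problem belongs to $\mathcal P(m,\theta)$. \hfill$\square$

\end{document}
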